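# Price Spectra of Language Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priced learner pays for each change of its memory, at a rate depending on the datum being read, and must keep its total bill finite. We call the set of price functions at which a class can be learnt its *price spectrum*, and ask which sets are spectra. Spectra are known to be closed under passing to cheaper prices. We show that for arbitrary classes this is the only restriction, and that the spectra of r.e. classes are exactly the $\Pi^1_1$ sets with this closure property. Indexed families realise all such sets along any uniformly recursive sequence of divergent finite-one prices. On arbitrary prices, however, they obey a further law, and so have strictly fewer spectra than r.e. classes.

## 1 Introduction

In Gold's model [3], a learner reads an enumeration of an unknown language and has to settle on a grammar for it. An iterative learner [6, 10] remembers only its current hypothesis, so it can change its memory only finitely often. Jain, Ma and Stephan [4] replaced this prohibition by a charge. Given a recursive price function $f$, changing the memory on datum $x$ costs $1/(f(x)+1)$, and the total cost has to be finite.

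Their work mostly fixes prices and compares the classes learnable at them. Here we fix a class $\mathcal L$ and consider the set $\mathrm{Spec}(\mathcal L)$ of all prices at which it is learnable. *Which sets of prices arise in this way?*

Write $f\preceq g$ if every set of finite total $f$-price has finite total $g$-price. By [4, Theorem 9], spectra are closed upwards under $\preceq$. The proof of [4, Theorem 12] shows that each cone $\{g:f\preceq g\}$ is a spectrum. Theorems 17 and 18 of [4] give partial information on two further spectra. One contains all finite-one prices but no bounded price. The other contains all monotone unbounded prices but not all finite-one prices. These results leave room for other laws: learnability at several prices might force learnability at a price lying above none of them. To our knowledge, the general question has not been considered.

Theorem 7 shows that there are no such laws. Every upward closed set is a spectrum, and the learners can be computed from programs for the prices. This determines all inclusions between the criteria $\mathbf{Priced}_{\mathcal C}\mathbf{Ex}$ of [4]. It also gives a class which is learnable at every unbounded price but not iteratively. That is an analogue of the theorem of Slaman [8] and Wehner [9] on degree spectra of structures, the subject from which our terminology is borrowed.

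Theorem 12 characterises the spectra of r.e. classes as the upward closed $\Pi^1_1$ sets. For comparison, recursive texts suffice to test unrestricted learnability [2], and Beros [1] showed that this property of r.e. classes is $\Sigma^0_4$-complete.

The remaining results concern indexed families. Theorem 13 gives the same characterisation along uniformly recursive sequences of divergent finite-one prices. In particular, the exponent at which an indexed family becomes learnable on the scale $f(x)=\lfloor x^\alpha\rfloor$ need not be hyperarithmetical. Theorem 15 shows that a suitable discount turns success on recursive texts into success on all texts. It follows that Theorem 12 does not extend to indexed families.

## 2 Notations and Preliminaries

We use the recursion-theoretic notation of [7]. Thus $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering of the partial recursive functions, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. A class $\{L_0,L_1,\ldots\}$ is an *r.e. class* if "$x\in L_i$" is r.e., and an *indexed family* if this relation is recursive.

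A set of recursive functions is called $\Pi^1_1$ if the set of all its indices is $\Pi^1_1$. We use two standard facts [7]. First, $\Pi^1_1$ predicates are closed under number quantifiers. Second, for each $\Pi^1_1$ set $J$ there are uniformly recursive nonempty trees $\Gamma_j\subseteq\mathbb N^{<\omega}$ such that $j\in J$ iff $\Gamma_j$ has no infinite path.

A *text* for $L$ is an infinite sequence over $L\cup\{\#\}$ in which every member of $L$ occurs. Its first $n$ entries form $T[n]$. The set of numbers in a sequence $\sigma$ is $\mathrm{content}(\sigma)$, and $\diamond$ is concatenation. Inside a concatenation, a finite set stands for its increasing listing.

## 3 Priced Learning and Spectra

A learner has a *state*, consisting of its memory and hypothesis. Its next state is a partial recursive function of its current state and the datum read. We write $\mathbf M(\sigma)$ for the state after $\sigma$, and fix an effective list $\mathbf M_0,\mathbf M_1,\ldots$ of all learners.

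Say that $\mathbf M$ *ignores* $x$ at $\sigma$ if $\mathbf M(\sigma\diamond x)$ is defined and equals $\mathbf M(\sigma)$. Inserting or deleting an ignored occurrence leaves all later states unchanged. Such modifications of texts are a standard tool for learners with limited memory; see [4, 5, 6].

A *price function* is a recursive $f:\mathbb N\to\mathbb N$. Put $price_f(S)=\sum_{x\in S}1/(f(x)+1)$. We set $f(\#)=0$; this choice does not affect whether a cost is finite.

**Definition 1 (Jain, Ma and Stephan [4]).**

(a) The *cost* of $\mathbf M$ on $T$ at price $f$ is the sum of $1/(f(T(n))+1)$ over those $n$ for which $\mathbf M$ does not ignore $T(n)$ at $T[n]$.

(b) $\mathbf M$ *learns $\mathcal L$ at price $f$* if, on every text for every $L\in\mathcal L$, it is always defined, its hypotheses converge to an index for $L$, and its cost is finite. $\mathbf{Priced}_f\mathbf{Ex}$ consists of the classes having such a learner.

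(c) For a set $\mathcal C$ of price functions, $\mathbf{Priced}_{\mathcal C}\mathbf{Ex}=\bigcap_{f\in\mathcal C}\mathbf{Priced}_f\mathbf{Ex}$. A class is in $\mathbf{EffPriced}_{\mathcal C}\mathbf{Ex}$ if a learner for it at price $f\in\mathcal C$ can be computed from any index of $f$.

**Definition 2.** The *price spectrum* of $\mathcal L$ is
$$\mathrm{Spec}(\mathcal L)=\{f:\mathcal L\in\mathbf{Priced}_f\mathbf{Ex}\}.$$
Let $f\preceq g$ mean that $price_f(S)<\infty$ implies $price_g(S)<\infty$ for all $S\subseteq\mathbb N$. A set $U$ of price functions is *upward closed* if $f\in U$ and $f\preceq g$ imply $g\in U$.

**Theorem 3 ([4, Theorem 9]).** *Every spectrum is upward closed.*

The empty set is the spectrum of Gold's unlearnable indexed family, consisting of $\mathbb N$ and the finite sets. If $U$ is nonempty and upward closed, then every $g\notin U$ has $price_g(\mathbb N)=\infty$, since otherwise $g$ would lie above all prices.

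The following witnesses are a sparse version of those in the proof of [4, Theorem 11].

**Definition 4.** An *$(i,j,k)$-block* is a finite set $B$ of numbers $\ge 2^k$, all congruent modulo $2^k$, such that $\varphi_i$ and $\varphi_j$ are defined on $B$ and
$$price_{\varphi_i}(B)\le 2^{-k},\qquad price_{\varphi_j}(B)\ge1.$$

A block for $k$ is also a block for every smaller $k$.

**Lemma 5.** *For total $\varphi_i,\varphi_j$, we have $\varphi_i\not\preceq\varphi_j$ iff $(i,j,k)$-blocks exist for all $k$.*

**Proof.** Let $S$ have finite $\varphi_i$-price and infinite $\varphi_j$-price. The same is true of its intersection with some residue class modulo $2^k$. A sufficiently late tail of this intersection contains a block. Conversely, a union of infinitely many disjoint blocks, for distinct $k$, witnesses $\varphi_i\not\preceq\varphi_j$. □

Our classes will be unions of components, each marked by a finite *header*.

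**Lemma 6.** *Let $I_0,I_1,\ldots$ be a recursive sequence of explicitly given finite sets. Suppose that each member of $\mathcal L_h$ includes $I_h$ and no other $I_{h'}$. From a recursive sequence of learners whose $h$-th member learns $\mathcal L_h$ at price $f$, one can compute a learner for $\bigcup_h\mathcal L_h$ at price $f$.*

**Proof.** Store the input until it includes some $I_h$. Then run the $h$-th learner on the stored sequence and the rest of the text. The first phase is finite. □

In Sections 4 and 5 the headers are $I_h=\{x:2^{h+2}\le x<2^{h+3}\}$.

## 4 Spectra of General Classes

**Theorem 7.** *For every upward closed set $U$ there is a class $\mathcal L\in\mathbf{EffPriced}_U\mathbf{Ex}$ with $\mathrm{Spec}(\mathcal L)=U$.*

**Proof.** Assume $U\ne\emptyset$. We build a component $\mathcal L_j$ for each $j$ such that $\varphi_j$ is total and outside $U$. All other components are empty.

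For all $i,k$, search for an $(i,j,\langle i,k\rangle+3)$-block and keep the first one found, if any. Let $R_{i,j}$ be the union of the blocks kept for $i$, and let
$$L_j=I_j\cup\bigcup_iR_{i,j}.$$
If $\varphi_i\in U$, then $\varphi_i\not\preceq\varphi_j$, so all searches for $i$ succeed. In this case $R_{i,j}$ has finite $\varphi_i$-price and infinite $\varphi_j$-price. It is also decidable uniformly in such $i,j$, because of the lower bound on the members of a block. In particular $L_j$ is an infinite r.e. set. Enumerate it without repetition as $\ell_0,\ell_1,\ldots$, uniformly in $j$. Note that $0,1\notin L_j$.

Let $(b_c,D_c,E_c)$, $c\in\mathbb N$, effectively list every triple of a bit and two finite sets infinitely often. Define
$$C_c=\{2^{c+2}(2t+1)+1-b_c:t\in\mathbb N\},\qquad P_c=\{b_c\}\cup D_c\cup C_c,\qquad Q_c=P_c\cup E_c.$$
The sets $C_c$ are pairwise disjoint, and $C_c$ has no member of parity $b_c$. Call $c$ *admissible* if

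1. $I_j\subseteq D_c$, $D_c\cup E_c\subseteq L_j$ and $E_c\cap P_c=\emptyset$;
2. $E_c$ has a member of parity $b_c$;
3. $E_c$ meets $R_{i,j}$ whenever $\varphi_i\in U$ and $\{\ell_0,\ldots,\ell_i\}\subseteq Q_c$.

Let $\mathcal L_j$ consist of $L_j$ and all $P_c,Q_c$ with $c$ admissible. An $(i,j,q)$-block occupies at most the fraction $2^{-q}$ of any $I_h$. Hence the blocks together occupy at most a quarter of $I_h$, as does any $C_c$. So the header condition of Lemma 6 holds. Put $\mathcal L=\bigcup_j\mathcal L_j$.

*Claim.* If $\varphi_i\in U$, a learner for $\mathcal L_j$ at price $\varphi_i$ can be computed from $i,j$.

The learner keeps a finite set $S$ and a counter $c$, initially $0$. Call $0$ and $1$ *markers*. It adds a number $x$ to $S$ in each of the following cases:

- $x$ is a marker or belongs to $R_{i,j}$;
- no marker has appeared and $\{\ell_0,\ldots,\ell_i\}\not\subseteq S$;
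- a marker $b$ has appeared and $x$ has parity $b$.

Until a marker appears, it conjectures $L_j$. Afterwards it increments $c$ on every number outside $Q_c$, and conjectures $Q_c$ if $S$ meets $E_c$ and $P_c$ otherwise.

On a text for $L_j$, the second case applies for only a finite time, so the learner succeeds. On a text for $P_c$ or $Q_c$, the counter converges to $c$, because every other $Q_{c'}$ omits infinitely many members of $C_c$. Only finitely many numbers outside $R_{i,j}$ are stored, so the cost is finite.

If the target is $P_c$, then $S$ never meets $E_c$. If the target is $Q_c$ and includes $\{\ell_0,\ldots,\ell_i\}$, then a member of $E_c\cap R_{i,j}$ is stored. If it is $Q_c$ and does not include this set, then a member of $E_c$ of parity $b_c$ is stored, whether it arrives before or after the marker. Thus the final conjecture is correct.

*Claim.* $\mathcal L_j$ is not learnable at price $g=\varphi_j$.

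Suppose $\mathbf N$ learns it. As in [4, Lemma 14], there is a $\sigma$ with $I_j\subseteq\mathrm{content}(\sigma)\subseteq L_j$ after which every finite continuation within $L_j$ costs less than $1$. Otherwise we could alternate continuations of cost at least $1$ with $\ell_0,\ell_1,\ldots$ and obtain a text of infinite cost.

Choose $n$ with $\ell_n\notin\mathrm{content}(\sigma)$, and a bit $b$ such that the members of $L_j$ of parity $b$ have infinite $g$-price. Extend $\sigma$ to $\tau$ by disjoint finite subsets of $L_j$, each of $g$-price at least $1$ and avoiding $\mathrm{content}(\sigma)\cup\{\ell_n\}$. Take one subset consisting of numbers of parity $b$, and one inside $R_{i,j}$ for each $i<n$ with $\varphi_i\in U$.

The set $E$ of appended numbers which $\mathbf N$ ignores meets each of these subsets. Choose an index $c$ of $(b,\mathrm{content}(\tau)-E,E)$ so large that $C_c$ avoids $E\cup\{\ell_n\}$. As $\ell_n\notin Q_c$, this $c$ is admissible.

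Delete $E$ from $\tau$ to obtain $\tau'$, and let $T$ be a text for $P_c$. Then $\mathbf N(\tau')=\mathbf N(\tau)$, although $\tau'\diamond T$ and $\tau\diamond T$ are texts for the different languages $P_c$ and $Q_c$. This is a contradiction.

The two claims and Lemma 6 give the theorem. □

**Corollary 8.** *For any sets $\mathcal C,\mathcal D$ of price functions, the following are equivalent:*

(a) $\mathbf{Priced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_{\mathcal D}\mathbf{Ex}$;

(b) $\mathbf{EffPriced}_{\mathcal C}\mathbf{Ex}\subseteq\mathbf{Priced}_{\mathcal D}\mathbf{Ex}$;

(c) *for each $g\in\mathcal D$ there is an $f\in\mathcal C$ with $f\preceq g$.*

**Proof.** Theorem 3 gives (c)⇒(a), and (a)⇒(b) is immediate. For (b)⇒(c), apply Theorem 7 to the upward closure of $\mathcal C$. □

The next corollary extends [4, Theorem 17] from finite-one prices to all unbounded prices.

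**Corollary 9.** *Some class is learnable at every unbounded price, effectively in the price, but is not iteratively learnable.*

**Proof.** A price function is unbounded iff some infinite set has finite price. So the unbounded functions form an upward closed set, and Theorem 7 applies. An iteratively learnable class would also have the bounded functions in its spectrum. □

## 5 Spectra of R.E. Classes

An effective construction cannot decide which prices lie below a given one. We therefore build one component for each guess about finitely many of them.

**Definition 10.** Let $d(i,j)\le\infty$ be the number of $k$ for which an $(i,j,k)$-block exists. A *guess* is a triple $h=(j,n,a)$, where $a$ maps $\{0,\ldots,\langle j,n\rangle\}$ to $\mathbb N\cup\{\infty\}$. It is *correct* if $\varphi_j$ is total and $a(i)=d(i,j)$ for all $i\le\langle j,n\rangle$. Put $F_h=\{i:a(i)=\infty\}$.

We identify guesses with numbers. Correctness is $\Pi^0_2$, so it can be written as $\forall r\,V(h,r)$ with $V$ r.e.

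**Lemma 11.** *Let $U$ be upward closed and $\varphi_i\in U$. With finitely many exceptions, every guess $h=(j,n,a)$ satisfies one of the following: $h$ is incorrect; $\varphi_j\in U$; $i\in F_h$.*

**Proof.** There is at most one correct guess for each pair $j,n$, so only finitely many correct guesses have $\langle j,n\rangle<i$. For any other correct guess, $i\notin F_h$ implies $\varphi_i\preceq\varphi_j$ by Lemma 5. □

**Theorem 12.** *A set of price functions is the spectrum of an r.e. class iff it is upward closed and $\Pi^1_1$.*

**Proof.** For an r.e. class $\{L_0,L_1,\ldots\}$, the statement "if $T$ is a text for $L_k$, then $\mathbf M_n$ succeeds on $T$ at price $\varphi_i$" is arithmetical in $T$. Prefixing $\exists n\,\forall k\,\forall T$ and requiring $\varphi_i$ to be total gives a $\Pi^1_1$ definition of the spectrum. With Theorem 3, this proves necessity.

Conversely, let $U\neq\emptyset$ be upward closed and $\Pi^1_1$. Choose trees $\Gamma_j$ such that $\varphi_j\in U$ iff $\Gamma_j$ has no infinite path. Let $(p_r,t_r)$ effectively list every pair of numbers infinitely often.

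Fix a guess $h=(j,n,a)$, and write $g=\varphi_j$ and $\mathbf N=\mathbf M_n$. The component $\mathcal L_h$ consists of a language $L$ and a language $K_k$ for each *node* $k$ that is created. Nodes are numbered $0,1,\ldots$ in order of creation. A child's language omits data which $\mathbf N$ ignored while reading the parent's language. Along an infinite path, $\mathbf N$ will therefore mistake $L$ for one language after another. If there is no such path, the omitted data allow another learner to recognise $L$.

Each node $k$ has a label $\nu_k\in\Gamma_j$, two *names* $u_k<v_k$, a fixed finite set $H_k$, and a growing finite sequence $\lambda_k$, its *line*. Whenever $\lambda_k$ is created or extended, its members outside $H_k$ are immediately enumerated into $K_k$. A number or finite set is chosen *fresh* if it lies above twice every number used earlier.

Initially, node $0$ has the empty label, fresh names and $H_0=\emptyset$, with $I_h$ counting as used. Its line is $I_h\diamond u_0$. Enumerate $I_h\cup\{u_0,v_0\}$ into $L$.

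Stage $r$.

1. Wait until $V(h,r)$ is verified.
2. For each $i\in F_h$ in turn, find a fresh $(i,j,r+2)$-block $B_{r,i}$. Then find a fresh finite set $B_{r,*}$ of numbers of equal parity with $g$-price at least $1$. Let $B_r$ be the union of these sets.
3. For each existing node $k$, in increasing order, append $B_r$ to $\lambda_k$ and then wait for $\mathbf N(\lambda_k)$ to converge. Let $G_{r,k}$ be the set of members of $B_r$ which $\mathbf N$ ignores on this line. After the last node, enumerate $B_r$ into $L$.
4. Suppose that $p=p_r$ is a node, $\nu_p\diamond t_r\in\Gamma_j$, and $G_{r,p}$ meets $B_{r,i}$ for every $i\in F_h\cup\{*\}$. Then create the next node $k$ as a child of $p$, with label $\nu_p\diamond t_r$, fresh names and
$$H_k=H_p\cup\bigcup\{G_{s,p}:s\le r\text{ and }G_{s,p}\text{ is defined}\}.$$
Its line is the current $\lambda_p$ followed by all names $\le u_k$. Enumerate $u_k,v_k$ into $L$.

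End Stage $r$.

The class $\mathcal L=\bigcup_h\mathcal L_h$ is r.e., whether or not the individual constructions get stuck. Freshness ensures the header condition of Lemma 6. The names in $K_k$ are exactly those $\le u_k$, whereas $L$ contains all names. So the languages of a component are distinct. The sets $H_k$ grow from parent to child, and $H_1\subseteq H_k$ for every node $k\ge1$.

*Claim.* If $g\notin U$, then $\mathcal L$ is not learnable at price $g$.

Suppose $\mathbf N=\mathbf M_n$ learns $\mathcal L$ at price $g=\varphi_j$, and consider the correct guess $(j,n,a)$. Steps 1 and 2 always terminate, by correctness and because $price_g(\mathbb N)=\infty$.

Each member of $H_k$ occurs exactly once in $\lambda_k$, at a place where it is ignored. Deleting these occurrences leaves a sequence over $K_k$, on which $\mathbf N$ is defined. Hence step 3 always terminates.

The limit of $\lambda_k$, with $H_k$ deleted, is a text for $K_k$. Thus along $\lambda_k$ the learner has finite cost and converges to an index for $K_k$. Finite cost implies that, for almost all $r$, the set $G_{r,k}$ meets every $B_{r,i}$. Consequently each immediate successor of $\nu_k$ in $\Gamma_j$ labels infinitely many children of $k$.

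Take an infinite path of $\Gamma_j$. Choose nodes $k_0=0,k_1,\ldots$ with labels along this path, where $k_{s+1}$ is a child of $k_s$ created after $\mathbf N$ has converged along $\lambda_{k_s}$. The lines these nodes receive at creation extend one another. Their union contains $I_h$, every $B_r$ and every name, so it is a text for $L$. On this text $\mathbf N$ conjectures each of the distinct languages $K_{k_s}$, a contradiction.

*Claim.* If $f=\varphi_i\in U$, then $\mathcal L$ is learnable at price $f$.

By Lemma 6, it suffices to learn $\mathcal L_h$ uniformly in $h$. The learner keeps a number $m$, initially $0$, a finite set $S$, and a list of the nodes for which it has stored a *witness*. A node $k$ is *refuted* if $S\cap H_k\ne\emptyset$. The conjecture is $K_k$ if $m=u_k$ for an unrefuted $k$, and $L$ otherwise.

Pauses and members of $I_h$ are ignored. On any other datum $x$, the learner runs the construction until $x$ is introduced, and applies these rules.

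(a) If $x>m$ is a name and some unrefuted node $k$ satisfies $m\le u_k\le x$, set $m=x$.

(b) If $x\in B_r$, consider each node $k$ which existed at the start of stage $r$, has $u_k<m$, and has no witness yet. If $x\in G_{r,k}$, add $x$ to $S$ as a witness for $k$.

(c) If $i\in F_h$ and $x\in B_{r,i}$ for some $r$, add $x$ to $S$. If $h$ is an exception in Lemma 11 and node $1$ is ever created, add $\min(H_1)$ to $S$ when it appears.

The exceptions in (c) are handled by a finite table. Rule (c) has finite total cost.

The test in (b) terminates. Indeed, $u_k<m$ shows that the target is $L$ or some $K_{k'}$ with $k'>k$. A member of $B_r$ enters such a language only after $G_{r,k}$ has been computed.

If the target is $K_k$, then $k$ is never refuted and $m$ converges to $u_k$. Only finitely many witnesses are stored, so the learner succeeds.

Let the target be $L$. We first show that $m$ is bounded. Suppose not. Then there are infinitely many nodes, so $h$ is correct. If $i\in F_h$ or $h$ is an exception, rule (c) stores a member of $H_1$. This refutes every node except $0$, so rule (a) applies only finitely often, a contradiction. By Lemma 11, we may therefore assume that $\Gamma_j$ has no infinite path.

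Let $p$ be a node with infinitely many children. Then $\bigcup_rG_{r,p}$ is an infinite subset of $L$, so one of its members appears after $m$ has passed $u_p$. Hence a witness for $p$ is stored, say from $G_{r,p}$. It refutes every child of $p$ created at stage $r$ or later.

Call a node a *survivor* if it is never refuted. The survivors form a finitely branching tree with no infinite path, so there are finitely many. For each survivor, all of its non-surviving children are refuted by some finite time, because a single witness deals with all but finitely many. Refutation passes to descendants, so by some finite time all non-survivors are refuted. Once $m$ also exceeds the names of the survivors, rule (a) never applies again. This contradicts the unboundedness of $m$.

Thus $m$ converges, finitely many witnesses are stored, the cost is finite and the conjectures converge. If the final conjecture were $K_k$, then $k$ would never be refuted and $m$ would never exceed $u_k$. But rule (a) would then set $m=v_k$ when $v_k$ appears. So the final conjecture is $L$.

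The two claims show that $\mathrm{Spec}(\mathcal L)=U$. □

## 6 Indexed Families and Finite-One Prices

The preceding construction withholds data from $L$ until $\mathbf N$ has responded to them. For an indexed family, membership must be decided even if $\mathbf N$ never responds. We compensate by letting our own learner buy one cheap sample from each test set.

Call $g$ *finite-one* if it takes each value only finitely often, and *divergent* if $price_g(\mathbb N)=\infty$. Non-divergent prices belong to every nonempty spectrum.

**Theorem 13.** *Let $g_0,g_1,\ldots$ be a uniformly recursive sequence of divergent finite-one price functions, and let $J\subseteq\mathbb N$. The following are equivalent:*

(a) *$J=\{i:g_i\in\mathrm{Spec}(\mathcal L)\}$ for some indexed family $\mathcal L$;*

(b) *$J$ is $\Pi^1_1$, and $i\in J$ and $g_i\preceq g_j$ imply $j\in J$.*

**Proof.** Theorem 12 gives (a)⇒(b). Assume (b), and take trees $\Gamma_j$ for $J$. Define blocks and guesses with $g_i$ in place of $\varphi_i$. The proof of Lemma 11 applies unchanged.

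There are uniformly recursive sets $R_{i,j}$ of finite $g_i$-price whose $g_j$-price is infinite whenever $g_i\not\preceq g_j$. To obtain them, scan the numbers in increasing order and form successive pieces. The $k$-th piece takes each scanned $x$ with $g_i(x)+1\ge2^k(g_j(x)+1)$, until its $g_j$-price reaches $1$. Its $g_i$-price is at most $2^{1-k}$. If some piece is never completed, the numbers satisfying its inequality have finite $g_j$-price, which implies $g_i\preceq g_j$.

Choose recursively $z_0<z_1<\cdots$ with $g_i(z_t)\ge2^t$ for $i\le t$. The set $Z$ of these numbers has finite price under every $g_i$. Since the prices are finite-one and divergent, the recursive sets
$$A_r=\{x\notin Z:g_i(x)\ge2^r\text{ for all }i\le r\}$$
have infinite price under every $g_j$. We use the headers $I_h=\{z_{h+1}\}$.

Fix $h=(j,n,a)$, and write $g=g_j$ and $\mathbf N=\mathbf M_n$. The component $\mathcal L_h$ contains $L=I_h\cup(\mathbb N-Z)$ and possibly two finite sets $P,Q$.

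Strings of $\Gamma_j$ receive lines, which are sequences over $L$ without repetitions. Initially the empty string has the line $z_{h+1}$. Order all strings effectively in type $\omega$, with prefixes first. A number is *large* if it exceeds all numbers used, and the number of computation steps taken, before the current choice begins.

Stage $r$.

1. Wait for $V(h,r)$. Search for the first $\nu\in\Gamma_j$ without a line, and let $\mu$ be its parent.
2. Choose a finite $X_r\subseteq A_r$ of large numbers with $price_g(X_r)\ge2$. Extend every line by the members of $L$ below $\min(X_r)$ which it lacks. Let $\alpha$ be the resulting line of $\mu$. Then append $X_r$ to every line and run $\mathbf N$ on all of them. Let $G_r$ consist of the members of $X_r$ ignored on every line.
3. If $price_g(G_r)<1$, go to the next stage. Otherwise put $\nu_r=\nu$ and choose a finite $Y_r\subseteq A_r$ of large numbers with $price_g(Y_r)\ge1$. Then search for a finite $B_r\subseteq L$ of large numbers with $price_g(B_r\cap R_{i,j})\ge1$ for all $i\in F_h$.
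4. Give $\nu$ the line $\lambda=\alpha\diamond G_r\diamond Y_r\diamond B_r$ and run $\mathbf N$ on it. Let $E$ consist of the numbers other than $z_{h+1}$ ignored on $\lambda$. If $E$ meets $G_r$, $Y_r$ and each $B_r\cap R_{i,j}$ with $i\in F_h$, add
$$Q=\mathrm{content}(\lambda)\cup\{z_0\},\qquad P=Q-E$$
to the component and halt.

End Stage $r$.

The languages $L$ are uniformly recursive and the finite sets are enumerated explicitly. Hence $\mathcal L=\bigcup_h\mathcal L_h$ is an indexed family. The construction has the following property.

$(*)$ If $s<r$ and a member of $G_s$ is not ignored on the line of $\nu_r$, then $\nu_s$ is defined and is a proper prefix of $\nu_r$.

Indeed, the line of $\nu_r$ extends the line which one of its proper prefixes had at the end of stage $s$. Unless that prefix is $\nu_s$, its line took part in the definition of $G_s$.

*Claim.* If $j\notin J$, then $\mathcal L$ is not learnable at price $g_j$.

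Suppose $\mathbf N=\mathbf M_n$ learns it, and take the correct guess $(j,n,a)$. The construction never halts in step 4. Otherwise $\mathbf N$ would confuse $P$ and $Q$, as it has the same state after $\lambda$ and after $\lambda$ with $E$ deleted. All waits and searches terminate, since $\Gamma_j$ is infinite, the guess is correct and $\mathbf N$ learns $L$.

Every line thus grows into a text for $L$, and has finite cost. If only finitely many lines were created, their combined cost on $X_r$ would eventually be at most $1$. Then $price_g(G_r)\ge1$, and another line would be created. So every string of $\Gamma_j$ receives a line.

At each creation $\mathbf N$ pays at least $1$ on $G_r\diamond Y_r\diamond B_r$, because the halting test fails. Along an infinite path of $\Gamma_j$, the lines at their times of creation extend one another. Their union is a text for $L$ of infinite cost, a contradiction.

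*Claim.* If $i\in J$, then $\mathcal L$ is learnable at price $g_i$.

By Lemma 6, consider one component. The learner conjectures $L$ and collects a set $S$ until $z_0$ appears. It then runs the construction to find $P,Q$ and $E=Q-P$, and stores all further numbers. From then on it conjectures $Q$ if $S$ meets $E$, and $P$ otherwise. We need rules for collecting $S$ which have finite cost on $L$ and ensure that $S$ meets $E$ on each text for $Q$.

If $i\in F_h$, store the members of $R_{i,j}$. For the finitely many exceptions in Lemma 11, store the members of $E$, if it exists, using a finite table. In the remaining cases there are finitely many stages or $\Gamma_j$ has no infinite path. There we use two rules.

(i) Store the first datum seen from each $X_r$ and the first seen from each $Y_r$.

(ii) Store $x\in X_r\cup Y_r$ if $S$ meets both $Y_r$ and $G_r$, and, for each $s<r$ with $S\cap G_s\ne\emptyset$, the string $\nu_s$ is defined and is a proper prefix of $\nu_r$.

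These rules are effective. The choice of any $X_r$ or $Y_r$ containing $x$ begins within $x$ computation steps, and such choices always terminate. Once $S$ meets $Y_r$, all other objects in (ii) can be computed.

Rule (i) costs at most $2\cdot2^{-r}$ for each $r\ge i$. Suppose rule (ii) is used for infinitely many $r$. Choose $r_0<r_1<\cdots$ such that a use for $r_{t+1}$ follows a use for $r_t$. At the later use $S$ meets $G_{r_t}$, so $\nu_{r_t}$ is a proper prefix of $\nu_{r_{t+1}}$. This gives infinitely many stages and an infinite path, which is excluded. Thus the cost is finite.

Finally suppose $Q$ was produced at stage $r$, and on some text for $Q$ no member of $E$ is stored. Take $x\in E\cap G_r$ and $y\in E\cap Y_r$. Both arrive before $z_0$. By (i), neither is the first datum from its set $X_r$ or $Y_r$. Since $Q\cap X_r=G_r$, the set $S$ meets both $G_r$ and $Y_r$ when the later of $x,y$ arrives. As $S$ avoids $E$, property $(*)$ gives the remaining condition of (ii). So this datum is stored, a contradiction. □

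For rational $\alpha\in(0,1]$, put $p_\alpha(x)=\lfloor x^\alpha\rfloor$. The *critical exponent* of $\mathcal L$ is the infimum of the $\alpha$ with $p_\alpha\in\mathrm{Spec}(\mathcal L)$, or $1$ if there are none.

**Corollary 14.** *A real $\xi\in[0,1]$ is the critical exponent of an indexed family iff $\{\alpha\in\mathbb Q:\alpha>\xi\}$ is $\Pi^1_1$. Some such exponents are not hyperarithmetical.*

**Proof.** We have $p_\alpha\preceq p_\beta$ iff $\alpha\le\beta$; for $\alpha>\beta$, use the set $\{\lfloor n^{1/\beta}\rfloor:n\in\mathbb N\}$. Theorem 13 now gives sufficiency. For necessity, a rational $\alpha\le1$ exceeds the critical exponent iff $p_\beta$ is in the spectrum for some $\beta<\alpha$. For the last statement, take $\xi=1-\sum_{n\in O}4^{-n-1}$ with $O$ a $\Pi^1_1$-complete set. □

## 7 A Further Law for Indexed Families

For a recursive set $R$, define
$$f_R(x)=\begin{cases}2^x,&x\in R;\\0,&x\notin R,\end{cases}\qquad g_R(x)=\begin{cases}2^x,&x\in R;\\x,&x\notin R.\end{cases}$$
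At price $g_R$ a learner can afford to maintain an upper bound on the data seen. This suffices to replace an arbitrary text by simulations on recursive ones.

**Theorem 15.** *If a learner succeeds at price $f_R$ on all recursive texts for the members of an indexed family $\mathcal L$, then $g_R\in\mathrm{Spec}(\mathcal L)$.*

**Proof.** Let $\mathbf M$ be this learner and $\mathcal L=\{L_0,L_1,\ldots\}$. It is defined on every finite sequence over any $L_i\cup\{\#\}$. On a recursive text for $L_i$, it changes state only finitely often on symbols outside $R$. Say that $\sigma$ *absorbs* $x$ if $\mathbf M$ ignores $x$ at some prefix of $\sigma$, possibly $\sigma$ itself.

A *probe* is a tuple $p=(\sigma,c,S,i)$ such that $\mathrm{content}(\sigma)\subseteq S\subseteq L_i\cap[0,c]$ and $\sigma$ absorbs each member of $(L_i\cap[0,c])-S$. This property is decidable. For a probe, let $A_x=\{\#\}\cup(L_i\cap R\cap[0,x])$ and $\tau_c=\sigma\diamond S$.

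For $x>c$, look for the first sequence $\rho$ over $A_x$, of length at most $x$, such that at $\tau_{x-1}\diamond\rho$ one of the following holds:

- the hypothesis of $\mathbf M$ differs from that at $\tau_{x-1}$;
- $\mathbf M$ does not ignore $\#$;
- $x\in L_i-R$ and $\mathbf M$ does not ignore $x$.

If there is none, put $\tau_x=\tau_{x-1}$. Otherwise obtain $\tau_x$ by appending $\rho$, then a symbol which is not ignored if the second or third case holds, and then a list of $A_x\cup(L_i\cap\{x\})$. These sequences have three properties.

**(1)** *For $y\ge c$, each $x\in L_i-R$ with $x\le y$ occurs in $\tau_y$ or is absorbed by it. If it does not occur in $\tau_y$, it occurs in no later sequence.*

This follows from the definition of a probe for $x\le c$, and from the step for $x$ otherwise.

**(2)** *The sequences $\tau_x$ are eventually equal to a finite sequence $\tau$.*

Otherwise take their union and insert the missing members of $L_i$ where they are ignored. Those $\le c$ go into $\sigma$, and a missing $x>c$ goes directly after $\tau_{x-1}$. There are finitely many insertions at each place. The result is a recursive text for $L_i$ with infinitely many mind changes or infinitely many state changes outside $R$, which is impossible.

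It follows that, after $\tau$ and any sequence over $(L_i\cap R)\cup\{\#\}$, the learner $\mathbf M$ keeps its hypothesis and ignores $\#$.

**(3)** *Suppose $L\in\mathcal L$, $\mathrm{content}(\tau)\subseteq L$, and all members of $L-L_i$ are at most $c$ and absorbed by $\sigma$. Then the hypothesis of $\mathbf M$ at $\tau$ is an index for $L$.*

Choose $y\ge c$ with $\tau_y=\tau$. Insert into $\tau$, at places where they are ignored, all members of $L\cap[0,y]$ which it absorbs. Then, for $x=y+1,y+2,\ldots$, present $x$ if $x\in L-R$. After this, whether or not $x$ was presented, present the least number in $L\cap A_x$ not yet presented in this phase, or $\#$ if there is none.

By (1) this is a recursive text for $L$. Up to step $x$, the symbols of the second kind form a sequence over $A_x$ of length at most $x$. Since $\tau$ is never extended, each presented $x\notin R$ is ignored and the hypothesis stays fixed. This proves (3).

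We now define a learner $\mathbf N$. Besides its hypothesis, it keeps a finite set $D$, a bound $b$, a sequence $\sigma$, a counter $t$ and a finite list of probes. All are initially empty or zero. Write $\tau^p_x$ for the sequences of probe $p$. On datum $x$, it acts as follows.

1. If $x$ is a number, first set $b=2^x$ if $x>b$. Delete the probes whose language $L_i$ omits $x$. Add $x$ to $D$ if $x\in R$ or if $x$ occurs in $\tau_b^p$ for a remaining probe $p$.
2. Call a listed probe $p$ *confirmed* if $\mathrm{content}(\tau_b^p)\subseteq D$ and $\mathbf M$ ignores $\#$ at $\tau_b^p\diamond(D\cap R)$. If there is one, take the earliest in the list, set $\sigma=\tau_b^p$, and output the hypothesis of $\mathbf M$ at $\tau_b^p\diamond(D\cap R)$.
3. If no probe is confirmed, add $x$ to $D$ unless it is $\#$, and increment $b$ and $t$. Append to the list all probes $(\sigma,b,S,i)$ with $D\subseteq S$ and $i\le t$.

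Every listed probe has $D\subseteq L_i$, so all simulations terminate. After each datum, the following invariant holds: all numbers seen are at most $b$; those in $R$ belong to $D$; $\mathrm{content}(\sigma)\subseteq D$; and $\sigma$ absorbs every number seen outside $D$.

Only the last assertion needs checking, and only in step 2. A number outside $D$ seen before $p$ was listed is absorbed by the first entry of $p$, by the earlier invariant. One seen later belongs to $L_i-R$ and is absorbed by $\tau_b^p$, by step 1 and (1).

Let $T$ be any text for $L\in\mathcal L$. Suppose step 3 occurs infinitely often. At some occurrence $t\ge i$ for an $i$ with $L_i=L$. Let $S$ consist of $D$ and those numbers $\le b$ which occur later in $T$. By the invariant, $(\sigma,b,S,i)$ is a probe. It is listed and never deleted. Every number in its final sequence eventually enters $D$, by the choice of $S$, step 1 and (1). As $b$ tends to infinity, (2) shows that this probe is eventually confirmed for ever, a contradiction.

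Hence only finitely many probes are ever listed, the list stabilises, and $D-R$ stabilises.

*Case 1: $L$ is finite.* Then $D$, $b$ and the chosen probe $p$ stabilise, and so does the state of $\mathbf N$. By the invariant and (1), every member of $L$ occurs in $\tau_b^p\diamond(D\cap R)$ or is absorbed by it. Inserting the absorbed members and appending infinitely many pauses gives a recursive text for $L$. Since $p$ is confirmed, $\mathbf M$ converges on this text to the final hypothesis of $\mathbf N$. That hypothesis is therefore correct.

*Case 2: $L$ is infinite.* Then $b$ tends to infinity. Eventually each listed probe has reached its final sequence, and is confirmed exactly when $D$ includes the content of that sequence. So the chosen probe stabilises, say at $(\sigma',c,S,i)$, and $\mathbf N$ converges to the hypothesis of $\mathbf M$ at its final sequence.

Any member of $L-L_i$ appeared before this probe was listed, and was then outside $D$. It is thus at most $c$ and absorbed by $\sigma'$. By (3), the hypothesis is correct.

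From some time on, $\mathbf N$ changes state only on a new member of $R$ or on an $x>b$. The former changes cost at most $\sum_x2^{-x}$. Successive data $x,x'$ of the latter kind satisfy $x'>2^x$, and the change on $x$ costs at most $1/(x+1)$. So the total cost is finite. □

**Corollary 16.** *Some r.e. class has a spectrum which no indexed family has. Moreover, "finite-one" cannot be omitted from Theorem 13.*

**Proof.** Let $O$ be $\Pi^1_1$-complete, let $R_n=\{2^n(2t+1):t\in\mathbb N\}$, and let $U$ be the upward closure of $\{f_{R_n}:n\in O\}$. By Lemma 5, $U$ is $\Pi^1_1$. So it is the spectrum of an r.e. class.

For $m\ne n$, the set $R_m$ has finite $f_{R_m}$-price and infinite $g_{R_n}$-price. Thus $g_{R_n}\in U$ implies $n\in O$.

Suppose the spectrum of an indexed family agrees with $U$ on all the divergent prices $f_{R_n}$ and $g_{R_n}$. Let $C(n)$ say that some learner succeeds at price $f_{R_n}$ on all recursive texts for its members. Theorem 15 gives
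$$n\in O\ \Rightarrow\ C(n)\ \Rightarrow\ g_{R_n}\in U\ \Rightarrow\ n\in O.$$
But $C$ is arithmetical, since recursive texts can be quantified over by their indices. This contradicts the choice of $O$. □

## 8 Conclusions

Price spectra are now characterised for arbitrary classes and for r.e. classes. They are, respectively, the upward closed sets and the upward closed $\Pi^1_1$ sets. Indexed families have the same freedom as r.e. classes along uniformly recursive sequences of divergent finite-one prices, but strictly less freedom overall.

We have not characterised the spectra of indexed families on all prices. In particular, we do not know whether Theorem 13 extends to all finite-one prices at once, or whether Theorem 15 accounts for every restriction on these spectra.
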